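# Short Chains Rule Out Acceleration of Contrastive Divergence Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations contrastive divergence (CD) needs to fit an unnormalized exponential family with condition number $\kappa$. To shrink the initial squared error by a factor $\delta$, the bounds of Glaser, Huang and Gretton require of order $\kappa^2\log(1/\delta)$ evaluations. We show that if each MCMC step contracts relative entropy by $\alpha^2$ and chains have length at most $m$, with $\alpha^m\le 1/4$, the optimal number is
$$\Theta\big((\sqrt\kappa+\alpha^{2m}\kappa)\log(1/\delta)\big).$$
The lower bound covers randomized update rules, adaptive batching and every sample size. It holds for reversible kernels that are Lipschitz in the parameter. At a fixed chain length, momentum can therefore improve the worst case of plain CD by at most a constant factor. Nesterov's rate requires chains of length $\Omega(\log\kappa)$.

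## 1 Introduction

The error bound of an iterative estimator usually has two parts. A *stationary* term decreases with the sample size $n$, and a *transient* term decreases with the number of gradient evaluations $T$. The Cramér–Rao bound is the benchmark for the first. For the second, the benchmark comes from convex optimization. On a problem with condition number $\kappa$, gradient descent needs of order $\kappa$ evaluations to halve the error. Momentum reduces this to $\sqrt\kappa$, which is optimal [5, 6].

For unnormalized models, the gradient of the log-likelihood is unavailable. Contrastive divergence [2] replaces it with an estimate computed from $m$ steps of a Markov chain started at the data. Jiang et al. [3] proved that CD is consistent in exponential families when $m$ is large enough. Glaser, Huang and Gretton [1] then showed that in this "long-run" regime the stationary term is close to optimal.

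Their transient term is far from the benchmark. For full batches and a constant step size $C$, Theorem B.1 of [1] multiplies the initial distance by
$$E_1^{T,1}=\exp\big(1-\tilde\mu_m CT+L^2C^2T/2\big)\ \ge\ \exp\big(1-T/(2\kappa^2)\big).$$
Here $\mu$ and $L$ bound the curvature of the log-likelihood, $\kappa=L/\mu$, and $\tilde\mu_m\le\mu$. In practice CD is run with momentum and very short chains [4]. We ask how far this factor can be improved by any rule for combining CD gradients, and how the answer depends on $m$.

**Contributions.** Our main result (Section 3) is a lower bound of order $(\sqrt\kappa+\alpha^{2m}\kappa)\log(1/\delta)$ on the number of CD gradients. The second term is caused by the bias of short chains, and it persists with infinitely many samples. We prove it by constructing an exponential family and reversible kernels whose bias conceals all but one new direction of the true parameter per round. The construction satisfies all seven numbered assumptions of [1].

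We then prove a matching upper bound (Section 4). It rests on an identity showing that the mean CD gradient is an approximate subgradient of the cross-entropy. The slack is the relative entropy that the chain has not yet removed.

In summary, the $\kappa^2$ of [1] can be lowered to $\kappa$ for plain CD, and to $\sqrt\kappa$ with momentum. The second improvement is possible exactly when $\alpha^{2m}=O(\kappa^{-1/2})$.

## 2 First-Order Methods Built on Contrastive Divergence

**Exponential families.** We use the notation of [1]. The model is
$$p_\psi(d\omega)=e^{\psi^\top\phi(\omega)-\log Z(\psi)}\,c(d\omega),\qquad \psi\in\Psi\subset\mathbb R^p,$$
and the data $X_1,\dots,X_n$ are i.i.d. from $p_{\psi^\star}$. The excess cross-entropy $f(\psi):=\mathrm{KL}(p_{\psi^\star}\|p_\psi)$ has Hessian $\nabla^2\log Z(\psi)=\mathrm{Cov}_{p_\psi}[\phi]$.

**CD gradients.** Let $k_\psi$ be a Markov kernel with invariant law $p_\psi$. For a nonempty set $B\subset\{1,\dots,n\}$ and a chain length $j$, the CD gradient at $\psi$ is
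$$\hat h=\frac1{|B|}\sum_{i\in B}\big(\phi(\tilde X_i)-\phi(X_i)\big),\qquad \tilde X_i\sim k_\psi^j(X_i,\cdot)\ \text{ independently}.$$
The sign is chosen so that $\hat h$ approximates $\nabla f(\psi)$. For fixed $\psi$, its expectation is the *mean CD gradient*
$$h^j(\psi)=\mathbb E_{p_{\psi^\star}k_\psi^j}[\phi]-\mathbb E_{p_{\psi^\star}}[\phi].$$

**CD-gradient methods.** In round $t=1,\dots,T$, a *CD-gradient method* chooses a point $\psi_{t-1}\in\Psi$, a batch $B_t$ and a chain length $m_t\in\{1,\dots,m\}$. It then receives the corresponding CD gradient $\hat h_t$. At the end it outputs $\psi_T\in\Psi$. Each choice is a measurable function of the earlier gradients and of a random seed. We also allow $n=\infty$, in which case the method receives $h^{m_t}(\psi_{t-1})$.

This class contains the online, averaged, full-batch, minibatch and reshuffled algorithms analyzed in [1]. It also contains their combinations with momentum, coordinatewise step sizes, or quasi-Newton updates built from past gradients.

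## 3 Non-asymptotic lower bound for CD

### 3.1 Preliminaries and Assumptions

Write $\Psi'=\{2\psi-\psi':\psi,\psi'\in\Psi\}$.

**Assumption A1.** The family is regular and minimal. The set $\Psi$ is convex and compact, $\psi^\star$ is in its interior, and $\Psi'$ lies in the natural parameter domain.

**Assumption A2.** We have $\nabla^2\log Z\succeq\mu I$ on $\Psi$ and $\nabla^2\log Z\preceq LI$ on $\Psi'$.

**Assumption A3.** There is $\alpha\in(0,1)$ such that $\mathrm{KL}(Qk_\psi\|p_\psi)\le\alpha^2\,\mathrm{KL}(Q\|p_\psi)$ for all $\psi\in\Psi$ and all probability measures $Q$.

Throughout, $\kappa=L/\mu$ and $\rho=\alpha^{2m}$.

Assumption A3 is a strong data processing inequality [7]. It holds, for instance, for random-scan Gibbs samplers of weakly dependent spin systems [8]. Taking $Q=(1+\epsilon g)p_\psi$ with $g$ bounded and centered, and letting $\epsilon\to0$, shows that $k_\psi$ contracts centered functions by $\alpha$ in $L^2(p_\psi)$. So A3 implies the spectral gap conditions of [1, 3] with the same $\alpha$, and a lower bound under A3 also holds under those conditions.

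### 3.2 Results

**Theorem 3.1.** *Let $\kappa>36$, $\alpha\in(0,1)$ and $m,T\ge1$, and set*
$$K=\max\Big\{\frac{\sqrt\kappa}6,\ \frac{\alpha^{2m}\kappa}{100}\Big\}.$$
*There are a dimension $p$, a radius $R$ and a probability distribution over instances (model, kernels and true parameter) with the following properties.*

1. *In every instance, $\Psi$ is the ball of radius $2R$ around the origin and $\|\psi^\star\|=R$. The kernels are reversible. Assumptions A1–A3 hold, and so do Assumptions 1–7 of [1].*
2. *For every $n\in\{1,2,\dots,\infty\}$ and every CD-gradient method with $T$ rounds,*
$$\mathbb E\|\psi_T-\psi^\star\|^2\ \ge\ \frac14\Big(1-\frac1K\Big)^T R^2,$$
*where the expectation includes the draw of the instance.*

The instances do not depend on $n$. Suppose that a method started at the origin has a guarantee of the form used in [1],
$$\big(\mathbb E\|\psi_T-\psi^\star\|^2\big)^{1/2}\le E_T\|\psi^\star\|+o(1)\qquad(n\to\infty),$$
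with $E_T$ depending only on $\mu,L,\alpha,m$ and $T$. Then $E_T\ge\frac12(1-1/K)^{T/2}$, whatever the constants in the stationary term. We do not impose the long-run condition $\tilde\mu_m>0$ of [1], since the dependence on $m$ is what we study.

### 3.3 Proof of Theorem 3.1

The proof has four steps. We first build a low-dimensional model whose mean gradient reveals, up to a small error, one new coordinate per query. Step 1 does this for $K=\sqrt\kappa/6$ and Step 2 for $K=\rho\kappa/100$. Step 3 removes the small error, which a method with enough samples could otherwise detect. Step 4 hides the coordinates in a high-dimensional space.

**Notation.** By rescaling $\phi$ and $\psi$, we may take $\mu=1$. Let $D=T+1$ and
$$s_t=R^2(1-1/K)^t\quad(0\le t\le T),\qquad s_D=0,\qquad v_i=(s_{i-1}-s_i)^{1/2}\quad(1\le i\le D).$$
The vector $v\in\mathbb R^D$ is the low-dimensional true parameter. It satisfies $\sum_{i>t}v_i^2=s_t$, and $v_t^2=s_{t-1}/K$ for $t\le T$.

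Let $\mathbb B\subset\mathbb R^D$ be the ball of radius $2R$. We write $x_{<t}$ for $x$ with coordinates $t,\dots,D$ set to zero. Asymptotic notation refers to $R\to\infty$ with $\kappa,\alpha,m,T$ fixed, and is uniform over $x\in\mathbb B$. Each of $s_0,\dots,s_T$ is a fixed positive multiple of $R^2$.

To record which coordinates of $x$ are non-negligible, set $\chi_0=0$ and
$$\chi_t(x)=\min\Big\{1,\big(2-R\max_{i\ge t}|x_i|\big)_+\Big\},\qquad \lambda_t=\chi_t-\chi_{t-1}\ge0\qquad(1\le t\le T).$$
If $\lambda_t(x)>0$, then $\|x-x_{<t}\|\le2\sqrt D/R$. The weights $\lambda_t$ sum to one on $U:=\{x\in\mathbb B:\chi_T(x)=1\}$.

A *block* is an exponential family $(P_x)_{x\in\mathbb R^D}$ whose statistic $\zeta$ is centered under $P_v$, together with kernels $(k_x)_{x\in\mathbb B}$ that satisfy A3 and have the form
$$k_x(\omega,d\omega')=\sum_{a,b}A_{ab}(x)\,w_a(x,\omega)\,w_b(x,\omega')\,P_x(d\omega').\tag{1}$$
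Here the sum is finite, $A$ is symmetric and Lipschitz in $x$, and each $w_a$ is bounded and Lipschitz in $x$ uniformly in $\omega$. Such kernels are reversible. Let $G^j(x)$ be the mean of $\zeta$ under $P_vk_x^j$. By Lemma A.1, $G^j$ is Lipschitz, and a product of blocks with their statistics added is a block.

**Proposition 3.2.** *For large $R$, there are a block with $\mathrm{Cov}_{P_x}[\zeta]\preceq(\kappa-2)I$ for all $x\in\mathbb R^D$, and Lipschitz maps $F_1,\dots,F_T:\mathbb B\to\mathbb R^D$, such that:*

- *$F_t(x)$ depends only on $x_{<t}$ and is supported on the first $t$ coordinates;*
- *for $x\in U$ and $1\le j\le m$,*
$$x-2v+G^j(x)=\sum_t\lambda_t(x)F_t(x)+o(1).\tag{2}$$

#### Step 1: A Gaussian block when $K=\sqrt\kappa/6$

This case uses Nesterov's tridiagonal quadratic [6]. Let $q=(1-1/K)^{1/2}$ and $b=2q/(1-q)^2\le8K^2$. On $\ell^2$, let $H_\infty=b\cdot\mathrm{tridiag}(-1,2,-1)$ and $v_\infty=(RK^{-1/2}q^{i-1})_{i\ge1}$. Then $(2I+H_\infty)v_\infty$ is a multiple of $e_1$.

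Compress $H_\infty$ to the span of $e_1,\dots,e_T$ and the normalized remaining tail of $v_\infty$. In this orthonormal basis, $v_\infty$ has coordinates $v$. The compression $H$ is tridiagonal, $(2I+H)v$ is a multiple of $e_1$, and
$$0\prec H\preceq32K^2I\preceq(\kappa-2)I.$$
Let $\zeta\sim\mathcal N(H(x-v),H)$ under $P_x$, and let $k_x$ resample exactly. Then $G^j(x)=H(x-v)$, and (2) holds with $F_t(x)=(I+H)x_{<t}-(2I+H)v$.

#### Step 2: A polyhedral block when $K=\rho\kappa/100$

Let $\ell=\kappa-3$. Since $K>1$, we have $\kappa>100$ and $\ell\ge0.9\kappa$. Define
$$S=\Big\{y\in\mathbb R^D:\ \Big|\sum_{i\le t}y_iv_i\Big|\le3s_t\ \text{ for }1\le t\le D\Big\},\qquad \Phi_x(y)=x^\top y-\frac{\|y\|^2}{2\ell}.$$
The set $S$ is a centrally symmetric $T$-dimensional parallelepiped in $v^\perp$, with diameter $M$ proportional to $R$. The next lemma shows that the tail of the maximizer of $\Phi_{x_{<t}}$ can be overwritten at low cost.

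**Lemma 3.3.** *For each $t\le T$ there is a Lipschitz map $y^t:\mathbb B\to S$, depending only on $x_{<t}$, such that $y^t(x)_i=3v_i$ for $i>t$ and*
$$\Phi_{x_{<t}}(y^t(x))\ \ge\ \max_S\Phi_{x_{<t}}-\rho s_{t-1}/4.$$

*Proof.* The maximizer is $y^\circ=\mathrm{Proj}_S(\ell x_{<t})$, which is Lipschitz in $x$. Define $y=y^t(x)$ by $y_i=y_i^\circ$ for $i<t$, by $y_i=3v_i$ for $i>t$, and by choosing $y_t$ so that $y^\top v=0$. For $r\ge t$ we have $\sum_{i\le r}y_iv_i=-3s_r$, so $y\in S$.

Moreover $|y_tv_t|\le3s_{t-1}+3s_t\le6s_{t-1}$, which gives $y_t^2\le36Ks_{t-1}$. The points $y$ and $y^\circ$ agree on the first $t-1$ coordinates. The loss in $\Phi_{x_{<t}}$ is therefore at most
$$\frac{y_t^2+9s_t}{2\ell}\le\frac{45Ks_{t-1}}{2\ell}\le\frac{\rho s_{t-1}}4.\qquad\square$$

We want a chain started at the data to stay near $y^t(x)$ for $m$ steps. The following lemma makes this compatible with A3. Informally, a reversible chain may move almost surely from an event of probability $e^{-N}$ to one of probability $e^{-\theta N}$, and still contract entropy by about $\theta$.

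**Lemma 3.4.** *Fix $\theta\in(0,\alpha^2)$, $J\ge1$ and $c>0$. Let $R$ be large in terms of $\alpha,\theta,J,c$, and put $\epsilon=R^{-2}$. Let $P$ be a probability measure. For $e=1,\dots,J$, let $w_e,w_e'$ be $[0,1]$-valued functions with positive $P$-means $\pi_e,\pi_e'$, and let $\gamma_e\ge0$ satisfy*
$$\gamma_e\le\min\{(\pi'_e)^{1/\theta},\,\exp(-cR^2)\},\qquad\sum_e\gamma_ew_e/\pi_e\le1-\epsilon.$$
*Set $w_\bullet=1-\sum_e\gamma_e(w_e/\pi_e+w'_e/\pi'_e)$ and $\pi_\bullet=1-2\sum_e\gamma_e$. Then*
$$k(\omega,d\omega')=\bigg[\epsilon+(1-\epsilon)\bigg(\frac{w_\bullet(\omega)w_\bullet(\omega')}{\pi_\bullet}+\sum_e\gamma_e\frac{w_e(\omega)w'_e(\omega')+w'_e(\omega)w_e(\omega')}{\pi_e\pi'_e}\bigg)\bigg]P(d\omega')$$
*is a Markov kernel, and $\mathrm{KL}(Qk\|P)\le\alpha^2\,\mathrm{KL}(Q\|P)$ for all $Q$.*

Lemma 3.4 is proved in Appendix B.1. With probability $(1-\epsilon)\gamma_ew_e(\omega)/\pi_e$, the kernel draws its next state from $w'_eP/\pi'_e$. We call this the *forward move along edge $e$*.

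*The family.* Define $\theta$ by $\theta^m=0.9\rho$. A state is $\omega=(g,y,u)$ and the statistic is $\zeta=g+y$. Under $P_x$ the three components are independent:

- $g\sim\mathcal N(x-v,I_D)$;
- $y$ has density proportional to $e^{\Phi_x(y)}$ on $S$;
- $u$ equals $(t,j)$ with probability $\exp\big(-(\theta^j/3-0.26\rho)s_{t-1}\big)$ for $1\le t\le T$ and $1\le j\le m$, and equals $0$ otherwise.

Each nonzero value of $u$ has probability at most $e^{-0.04\rho s_T}$, so this law is well defined for large $R$. Since $S\perp v$ and $S=-S$, the statistic is centered under $P_v$.

By the Brascamp–Lieb inequality [9], a density $e^{-W}$ on a convex set with $\nabla^2W\succeq I/\ell$ has covariance at most $\ell I$. Hence $\mathrm{Cov}_{P_x}[\zeta]\preceq(\kappa-2)I$.

*The kernels.* Let $b_t=\min\{1,\Lambda(1/R-\|y-y^t(x)\|)_+\}$, a softened indicator of a small ball around $y^t(x)$. Choose $\Lambda\ge2R$ so large that
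$$P_x(0<b_t<1)\le\epsilon\,P_x(b_t=1)\qquad\text{for all }x\in\mathbb B,\ t\le T.\tag{3}$$
This is possible because, for fixed $R$, the density of $y$ is bounded above and below on $S$, uniformly in $x\in\mathbb B$. Put
$$w_{t,0}=\mathbb I\{u=0,\ \|g\|\le\sqrt R\},\qquad w_{t,j}=\mathbb I\{u=(t,j)\}\,b_t\quad(1\le j\le m),$$
and let $\pi_{t,j}$ be the $P_x$-mean of $w_{t,j}$. We apply Lemma 3.4 with one edge $e=(t,j)$ for each $t\le T$ and $1\le j\le m$, where
$$w_e=w_{t,j-1},\qquad w'_e=w_{t,j},\qquad\gamma_e=(1-\epsilon)\min\{\pi_{t,j-1},\pi_{t,j}^{1/\theta}\}\times\begin{cases}\lambda_t(x),&j=1,\\1,&j>1.\end{cases}$$
The first hypothesis holds because $\gamma_e\le\pi_{t,j}^{1/\theta}\le e^{-0.04\rho s_T}$. The second holds because $\sum_t\lambda_t\le1$ and different values of $u$ give disjoint supports. The resulting kernels have the form (1), so we have a block.

*The mean gradient.* We claim that
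$$\lambda_t(x)>0\quad\Longrightarrow\quad\pi_{t,j-1}\le\pi_{t,j}^{1/\theta}\ \text{ for }1\le j\le m.\tag{4}$$
Assume $\lambda_t(x)>0$ and write $s=s_{t-1}$. Then $\|x-v\|\ge\sqrt s-o(1)$, and the Gaussian tail bound gives
$$\pi_{t,0}\le\exp\big(-(\|x-v\|-\sqrt R)^2/2\big)\le e^{-s/3}.$$

Next, $b_t=1$ on the set $y^t(x)+(S-y^t(x))/(2RM)$. This set lies in $S$ and occupies a fraction $(2RM)^{-T}$ of its volume. On $S$, the function $\Phi_x$ is $O(R)$-Lipschitz and within $O(1)$ of $\Phi_{x_{<t}}$. Lemma 3.3 therefore gives
$$\log\mathbb E_{P_x}[b_t]\ge-\rho s/4-O(\log R)\ge-0.26\rho s.$$
So for $j\ge1$ we have $\pi_{t,j}=\Gamma e^{-\theta^js/3}$, with $\Gamma\ge1$ independent of $j$. This proves (4).

Now let $x\in U$ and start the chain from $P_v$. The initial state has $w_{t,0}=1$ with probability $1-O(\epsilon)$. From such a state, (4) shows that the chain moves forward along $(t,1)$ with probability $(1-\epsilon)^2\lambda_t(x)$. By (3) and (4), it then moves along each of $(t,2),\dots,(t,m)$ in turn with conditional probability $1-O(\epsilon)$.

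After the move along $(t,j)$, the component $g$ has mean $x-v$ and $\|y-y^t(x)\|\le1/R$. Every law from which the kernel draws gives $\zeta$ a mean of norm $O(R)$. The exceptional trajectories thus contribute $O(\epsilon R)=o(1)$, and
$$G^j(x)=x-v+\sum_t\lambda_t(x)y^t(x)+o(1)\qquad(1\le j\le m).$$
Hence (2) holds with $F_t(x)=2x_{<t}-3v+y^t(x)$. By Lemma 3.3, this vector vanishes beyond coordinate $t$. Proposition 3.2 follows.

#### Step 3: Removing the residual

**Lemma 3.5.** *There is $r_0>0$, depending only on $\alpha,m,D$, with the following property. Let $r^1,\dots,r^m:\mathbb B\to\mathbb R^D$ be Lipschitz, have norm at most $r_0$, and vanish where $\|x-v\|\le1$. Then some block has covariance $I$ and mean gradients $x-v+r^j(x)$ for $1\le j\le m$.*

Lemma 3.5 is proved in Appendix B.2. To define $r^j(x)$, project the residual
$$\sum_t\lambda_t(x)F_t(x)-x+2v-G^j(x)$$
onto the ball of radius $r_0$, and multiply by $\chi_T(x)$. For large $R$, this vanishes where $\|x-v\|\le1$, and by (2) it equals the residual on $U$. Fix such an $R$, large enough also that $v_D-1/R\ge v_D/\sqrt2$.

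From now on, $P_x$, $k_x$ and $\zeta$ refer to the product of this block with the block of Proposition 3.2. Its covariance is at most $(\kappa-1)I$. Write its mean gradient as $v+F^j(x)$. Then $F^j=\sum_t\lambda_tF_t$ exactly on $U$.

If $\max_{i\ge t}|x_i|\le1/R$ for some $t\le T$, then $x\in U$. Moreover, the weights beyond index $t$ vanish, and the others are the same at $x$ and at $x_{<t}$. Therefore
$$\max_{i\ge t}|x_i|\le1/R\quad\Longrightarrow\quad F^j(x)=F^j(x_{<t})\in\mathrm{span}(e_1,\dots,e_t).\tag{5}$$

#### Step 4: Hiding the coordinates

Let $V\in\mathbb R^{p\times D}$ have uniformly random orthonormal columns $V_1,\dots,V_D$, and set $\psi^\star=Vv$. Under $p_\psi$, draw independently
$$g_0\sim\mathcal N(\psi-\psi^\star,I_p),\qquad\omega\sim P_{V^\top\psi},$$
and let $\phi=g_0+V\zeta(\omega)$. The kernel resamples $g_0$ exactly and applies $k_{V^\top\psi}$ to $\omega$. We have $I\preceq\nabla^2\log Z\preceq\kappa I$ on $\mathbb R^p$, so A1 and A2 hold. Lemma A.1 gives the rest of part 1 of the theorem.

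For finite $n$, the gradient in round $t$ decomposes as
$$\hat h_t=\psi_{t-1}+VF^{m_t}(V^\top\psi_{t-1})-\bar g_t+\frac{N_t+Va_t}{\sqrt{|B_t|}}.\tag{6}$$
Here $\bar g_t$ is the batch average of the $g_0$-components of the data, $N_t\sim\mathcal N(0,I_p)$ is fresh noise, and
$$a_t=|B_t|^{-1/2}\sum_{i\in B_t}\Big(\zeta(\tilde\omega_{t,i})-\zeta(\omega_i)-v-F^{m_t}(V^\top\psi_{t-1})\Big).$$
For $n=\infty$, only the first two terms of (6) are present. Consider the event
$$\mathcal E=\big\{|V_i^\top\psi_t|\le1/R\ \text{ for all }0\le t<i\le D\big\}.$$

*An experiment without $a_t$.* Let $\mathbb P_0$ be the law of the experiment in which $a_t$ is generated but omitted from (6). Compare it with a second run in which $V^\top\psi_{t-1}$ is also replaced by $(V^\top\psi_{t-1})_{<t}$.

In the second run, (5) shows that $\psi_t$ is a function of $V_1,\dots,V_t$ and of variables independent of $V$. Given these, each $V_i$ with $i>t$ is uniform on the unit sphere of a subspace of dimension $p-t$. Hence $\mathbb E(V_i^\top\psi_t)^2\le4R^2/(p-T)$. If the second run satisfies $\mathcal E$, the two runs coincide, again by (5). Chebyshev's inequality and a union bound give
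$$\mathbb P_0(\mathcal E^c)\le\frac{4D^2R^4}{p-T}.\tag{7}$$
For $n=\infty$, $\mathbb P_0$ is already the real experiment.

*Restoring $a_t$.* Under $\mathbb P_0$, the matrix $V$ and the method's choices are jointly independent of $\omega_1,\dots,\omega_n$, even when data are reused. Given $V$ and those choices, the summands of $a_t$ are i.i.d. and centered. Hence $\mathbb E_0\|a_t\|^2\le\sigma_0^2$, for a constant $\sigma_0>0$ that depends on the block but not on $n$, $p$ or the method.

Define recursively
$$C_0=1,\qquad M_t=4T\sigma_0C_{t-1},\qquad C_t=C_{t-1}e^{M_t^2/2}.$$
Let $\mathbb P_1$ be the law of the experiment that uses $\bar a_t=a_t\mathbb I\{\|a_t\|\le M_t\}$ in (6). On the full history through round $t$, extended by the generation of $a_{t+1}$ when $t<T$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{r\le t}\exp\big(N_r^\top V\bar a_r-\|\bar a_r\|^2/2\big).$$
This has second moment at most $C_t^2$ under $\mathbb P_0$. By Cauchy–Schwarz, $\mathbb P_1(A)\le C_t\,\mathbb P_0(A)^{1/2}$ for every event $A$ of that history. In particular,
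$$\mathbb P_1(\|a_t\|>M_t)\le C_{t-1}\sigma_0/M_t=1/(4T).$$
Run on the same randomness, the real and truncated experiments therefore agree with probability at least $3/4$. Thus
$$\mathbb P(\mathcal E^c)\le\tfrac14+C_T\,\mathbb P_0(\mathcal E^c)^{1/2}.$$
By (7), this is at most $1/2$ for a sufficiently large $p$ that depends on neither $n$ nor the method. On $\mathcal E$,
$$\|\psi_T-\psi^\star\|\ge|V_D^\top(\psi_T-\psi^\star)|\ge v_D-1/R\ge\sqrt{s_T/2}.$$
Hence $\mathbb E\|\psi_T-\psi^\star\|^2\ge s_T/4$, which proves Theorem 3.1. $\square$

## 4 Non-asymptotic analysis of CD with momentum

### 4.1 The CD gradient as an approximate subgradient

In this section all chains have length $m$, and $h=h^m$.

**Lemma 4.1.** *Under A1–A3, for all $\psi,x\in\Psi$,*
$$-\rho f(\psi)\ \le\ f(x)-f(\psi)-h(\psi)^\top(x-\psi)\ \le\ \rho f(\psi)+L\|x-\psi\|^2.$$

*Proof.* Let $Q=p_{\psi^\star}k_\psi^m$. By A3,
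$$\mathrm{KL}(Q\|p_\psi)\le\rho f(\psi).\tag{8}$$
Since $\phi$ has an exponential moment under $p_\psi$, it is $Q$-integrable. Integrating $\log(p_\psi/p_x)$ against $Q$ and against $p_{\psi^\star}$ gives, for every $x\in\Psi'$,
$$f(x)-f(\psi)-h(\psi)^\top(x-\psi)=\mathrm{KL}(Q\|p_x)-\mathrm{KL}(Q\|p_\psi).$$
This proves the lower bound on all of $\Psi'$. For the upper bound, apply the lower bound at $2\psi-x$ and use the following consequence of A2:
$$f(x)+f(2\psi-x)\le2f(\psi)+L\|x-\psi\|^2.\tag{9}$$
$\square$

### 4.2 Results

Lemma 4.1 makes CD an inexact oracle in the sense of Devolder, Glineur and Nesterov [12], with an error proportional to the current optimality gap. Following their idea of intermediate methods [13], we damp the momentum enough to absorb this error.

> **Algorithm 1: CD with damped momentum**
>
> **Parameters:** $\tau\in(0,1]$, $\eta=1/(4L\tau)$, $\beta=1/(32\kappa\tau)$, and an initial point $x_0=z_0\in\Psi$.
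>
> **For** $t=0,\dots,T-1$:
> 1. Set $\psi_t=\big((1-\tau)x_t+\tau(1-\beta)z_t\big)/(1-\tau\beta)$.
> 2. Obtain a CD gradient $\hat h_{t+1}$ at $\psi_t$.
> 3. Set $z_{t+1}=\mathrm{Proj}_\Psi\big((1-\beta)z_t+\beta\psi_t-\eta\hat h_{t+1}\big)$.
> 4. Set $x_{t+1}=(1-\tau)x_t+\tau z_{t+1}$.
>
> **Return** $z_T$.

For $\tau=1$, this is plain CD with step size $1/(4L)$.

**Theorem 4.2.** *Assume A1–A3 and $\max\{\kappa^{-1/2},16\rho\}\le\tau\le1$. Let $\varsigma^2=\max_{t<T}\mathbb E\|\hat h_{t+1}-h(\psi_t)\|^2$. Then*
$$\mathbb E\|z_T-\psi^\star\|^2\le2\kappa\exp\Big(-\frac T{64\kappa\tau}\Big)\|z_0-\psi^\star\|^2+\frac{261\,\varsigma^2}{\mu^2}.$$

Theorem 4.2 is proved in Appendix C. The sampling error $\varsigma$ vanishes for $n=\infty$. With fresh batches of size $B$, $\varsigma^2$ is at most the largest variance of a single-sample gradient divided by $B$. With data reuse, it also contains the correlation term studied in [1, Section 4].

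**Remark (the long-run regime).** The proof uses A3 only through (8). Suppose instead that the kernels have the $L^2$ spectral gap $1-\alpha$ of [3], and that $\chi^2(p_{\psi^\star},p_\psi)\le C_\chi^2\|\psi-\psi^\star\|^2$. Since $\mathrm{KL}\le\chi^2$, inequality (8) then holds with $\rho=2\alpha^{2m}C_\chi^2/\mu$.

The long-run condition of [1] is $\alpha^m\sigma C_\chi<\mu$, where $\sigma^2=\sup_\Psi\mathrm{tr}\,\nabla^2\log Z$. It gives $\rho<2\mu/\sigma^2$. If the constant $L$ of [1] remains valid on $\Psi'$, then $\rho<2/\kappa$. For $\kappa\ge32$, Theorem 4.2 thus replaces $\kappa^2$ by $\sqrt\kappa$ in this setting.

Let $T^\star(\delta)$ be the least $T$ such that, in every dimension, some CD-gradient method with $n=\infty$ guarantees
$$\mathbb E\|\psi_T-\psi^\star\|^2\le\delta\|z_0-\psi^\star\|^2$$
on all instances satisfying A1–A3. The method is given $\Psi,\mu,L,\alpha$ and the initial point $z_0$.

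**Corollary 4.3.** *If $\kappa\ge144$, $\alpha^m\le1/4$ and $\delta\le1/\kappa$, then, with absolute implied constants,*
$$T^\star(\delta)=\Theta\big((\sqrt\kappa+\alpha^{2m}\kappa)\log(1/\delta)\big).$$

*Proof.* Since $K\ge2$, we have $1-1/K\ge e^{-2/K}$. Theorem 3.1 then gives
$$T^\star\ge\frac K2\log\frac1{4\delta}\ge\frac K4\log\frac1\delta.$$
Theorem 4.2 with the smallest admissible $\tau$ gives
$$T^\star\le\big\lceil64\max\{\sqrt\kappa,16\rho\kappa\}\log(2\kappa/\delta)\big\rceil,$$
and $\log(2\kappa/\delta)\le3\log(1/\delta)$. $\square$

In this range of parameters, the corollary has three consequences.

1. For fixed $\alpha$ and $m$, the optimal complexity is linear in $\kappa$. Plain CD attains it up to a factor depending only on $\alpha^m$.
2. Nesterov's rate is attainable if and only if $m|\log\alpha|\ge\frac14\log\kappa-O(1)$.
3. For fixed $\alpha$ and a common chain length, the optimal number of sequential MCMC steps is $\min_m mT^\star(\delta)=\Theta(\sqrt\kappa\,\log\kappa\,\log(1/\delta))$. The factor $\log\kappa$ cannot be removed.

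## 5 Related Work

Our setting and the bounds that we sharpen are those of Glaser, Huang and Gretton [1], who build on Jiang et al. [3]. Domke [18] bounds the computational cost of likelihood maximization with fast-mixing chains. These works give upper bounds. We know of no earlier oracle lower bound for CD gradients.

The closest idea in optimization is due to Devolder, Glineur and Nesterov [12]. They show that fast methods must accumulate oracle errors, by viewing nonsmooth functions as smooth ones with an inexact oracle. Our polyhedral block follows the same principle. Here, however, the objective is a smooth log-partition function, the error shrinks with the optimality gap, and the error must be produced by a reversible chain with a prescribed mixing rate. Goujaud, Taylor and Dieuleveut [17] rule out acceleration for nonsmooth convex functions with a quadratic upper bound.

A separate line of work assumes a relative error $\|\hat h-\nabla f\|\le\varepsilon\|\nabla f\|$. Kornilov et al. [14] preserve the accelerated rate when $\varepsilon\lesssim\kappa^{-1/2}$. Tyurin et al. [15] report an upper bound of the same two-term shape as ours for smooth convex problems. Vasin and Gasnikov [16] prove lower bounds on quadratics, showing that errors of order $1/\log\kappa$ already degrade the exact-gradient rate. Those results concern a different oracle, and our term linear in $\kappa$ comes from a non-quadratic objective.

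Revealing one coordinate per query is a classical device [5, 6]. Its thresholded form and the random rotation in Step 4 come from [10, 11]. The tensorization of entropy contraction in Lemma A.1 is also standard.

## 6 Discussion

We have determined, up to absolute constants, the number of CD gradients needed to remove the initialization error. Chains of length logarithmic in $\kappa$ are necessary and sufficient for acceleration, regardless of the sample size.

The lower bound is a dimension-free, worst-case statement. Its dimension and Lipschitz constants are very large, although they do not depend on $n$. Its kernels are designed around the true parameter, and we do not claim that Gibbs or Metropolis samplers behave as badly. It does not cover methods that use individual sufficient statistics, such as Newton-like CD [19], or persistent chains [20]. Whether persistence can remove the factor $\log\kappa$ under A3 alone is not settled here.

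# Supplementary Material

Appendix A collects two auxiliary tools. Appendix B proves the lemmas used in the lower bound, and Appendix C proves the upper bound.

## A Auxiliary Tools

**Lemma A.1.** *The mean gradients of a block are Lipschitz, and products of blocks are blocks. The instances of Step 4 have reversible kernels and satisfy A3 and Assumptions 1–7 of [1].*

*Proof.* **Regularity.** The map $x\mapsto P_x$ is Lipschitz on $\mathbb B$ in total variation weighted by any power of $1+\|\zeta\|$. So the Gram matrix $\Sigma(x)$ of the functions $w_a$ in (1) is Lipschitz. The kernel $k_x^j$ has the form (1) with matrix $A(\Sigma A)^{j-1}$. It therefore has a bounded density with respect to $P_x$, and $\int\zeta\,dk_x^j(\omega,\cdot)$ is Lipschitz in $x$ uniformly in $\omega$. Products preserve the form (1), and exact resampling has this form.

**Tensorization.** Let $(Y_1,Y_2)$ be obtained from $(W_1,W_2)\sim Q$ by applying independently two kernels that satisfy A3 for $P_1$ and $P_2$. The chain rule, A3 and convexity give
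$$\begin{aligned}\mathrm{KL}(Q_{Y_1Y_2}\|P_1\otimes P_2)&\le\alpha^2\,\mathrm{KL}(Q_{W_1}\|P_1)+\alpha^2\,\mathbb E\,\mathrm{KL}(Q_{W_2|Y_1}\|P_2)\\&\le\alpha^2\,\mathrm{KL}(Q_{W_1}\|P_1)+\alpha^2\,\mathbb E\,\mathrm{KL}(Q_{W_2|W_1}\|P_2)\\&=\alpha^2\,\mathrm{KL}(Q\|P_1\otimes P_2).\end{aligned}$$

**The assumptions of [1].**

- Assumption 1 follows from A1, and Assumption 3 (spectral gap) follows from A3.
- For Assumption 2, $\log Z$ is finite on $\mathbb R^p$. So $\chi^2(p_{\psi^\star},p_\psi)$ is smooth, nonnegative and zero at $\psi^\star$. It is thus $O(\|\psi-\psi^\star\|^2)$ on $\Psi$.
- Assumptions 4 and 7 (moments) follow from the bounded densities above.
- Assumption 5 is the uniform Lipschitz property above.
- Assumption 6 (subexponential tails at $\psi^\star$) follows from invariance and $\nabla^2\log Z\preceq\kappa I$. $\square$

For $a\ge0$ and $b>0$, let $d(a,b)=a\log(a/b)-a+b\ge0$. The relative entropy of two probability vectors is the sum of $d$ over their coordinates.

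**Lemma A.2.** *Let $\gamma\in(0,1)$. Let $\varphi$ be continuous on $[0,1]$ and $C^2$ on $(0,1]$. Suppose that $\varphi(\gamma)=\varphi'(\gamma)=0$ and that $a\varphi''(a)$ is nondecreasing. Then, for $a\in[0,1]$,*
$$\varphi(a)\le\frac{\varphi(1)}{d(1,\gamma)}\,d(a,\gamma).$$

*Proof.* Let $c=\varphi(1)/d(1,\gamma)$. By Taylor's formula, $c$ is a weighted average of $a\varphi''(a)$ over $[\gamma,1]$. So for some $a_0\in[\gamma,1]$, the function $c\,d(\cdot,\gamma)-\varphi$ is convex on $[0,a_0]$ and concave on $[a_0,1]$. It vanishes with its derivative at $\gamma$, so it is nonnegative on $[0,a_0]$. It vanishes at $1$, so it is also nonnegative on $[a_0,1]$. $\square$

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 3.4

Discard the edges with $\gamma_e=0$. If none remain, $k$ resamples exactly and there is nothing to prove. Otherwise,
$$\gamma_ew'_e/\pi'_e\le\gamma_e^{1-\theta}\le\exp(-c(1-\theta)R^2),\tag{10}$$
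so $w_\bullet\ge0$ for large $R$. Integrating over $\omega'$ shows that $k$ is a Markov kernel. It is symmetric with respect to $P$, so $Pk=P$.

Let $\nu_e,\nu'_e,\nu_\bullet$ be the probability measures proportional to $w_eP$, $w'_eP$, $w_\bullet P$. Given $Q$ with $H:=\mathrm{KL}(Q\|P)<\infty$, put
$$q_e=\gamma_eQ(w_e)/\pi_e,\qquad q'_e=\gamma_eQ(w'_e)/\pi'_e,\qquad q_\bullet=Q(w_\bullet).$$
This probability vector is the image of $Q$ under a channel that sends $P$ to $(\gamma_e,\gamma_e,\pi_\bullet)$. By data processing,
$$\sum_ed(q_e,\gamma_e)\le H,\qquad d(1-q_\bullet,1-\pi_\bullet)\le H.\tag{11}$$

Let $b_e=\epsilon\gamma_e^\theta/J$. Since $d\nu'_e/dP\le\gamma_e^{-\theta}$, the measure $\xi=\epsilon P-(1-\epsilon)\sum_eb_e\nu'_e$ is nonnegative, and
$$Qk=\xi+(1-\epsilon)\Big[\sum_e(q_e+b_e)\nu'_e+\sum_eq'_e\nu_e+q_\bullet\nu_\bullet\Big].$$
The same formula with $Q=P$ represents $P$. Applying data processing to the mixture weights,
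$$\mathrm{KL}(Qk\|P)\le\sum_ed(q_e+b_e,\gamma_e+b_e)+\sum_ed(q'_e,\gamma_e)+d(q_\bullet,\pi_\bullet).$$
We bound the three terms in turn.

**Forward moves.** Apply Lemma A.2 to $\varphi(a)=d(a+b_e,\gamma_e+b_e)$, for which $a\varphi''(a)=a/(a+b_e)$. We have $\varphi(1)\le\log(1/b_e)+2$ and $d(1,\gamma_e)\ge\log(1/\gamma_e)-1$. Hence
$$d(q_e+b_e,\gamma_e+b_e)\le\frac{\theta\log(1/\gamma_e)+\log(JR^2)+2}{\log(1/\gamma_e)-1}\,d(q_e,\gamma_e).$$
Since $\log(1/\gamma_e)\ge cR^2$, (11) shows that the first term is at most $(\theta+o(1))H$.

**Backward moves.** By Jensen's inequality and (10),
$$d(q'_e,\gamma_e)\le\int\frac{\gamma_ew'_e}{\pi'_e}\,d\Big(\frac{dQ}{dP},1\Big)\,dP\le\gamma_e^{1-\theta}H.$$
So the second term is $o(1)H$.

**Remaining moves.** Apply Lemma A.2 with $\gamma=1-\pi_\bullet\le2J\exp(-cR^2)$ and $\varphi(a)=(a-\gamma)^2$. Together with (11), this gives
$$d(q_\bullet,\pi_\bullet)\le\frac{(q_\bullet-\pi_\bullet)^2}{\pi_\bullet}\le\frac H{\pi_\bullet\,d(1,\gamma)}=o(1)H.$$

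The total is at most $(\theta+o(1))H$, with an $o(1)$ that depends only on $\theta,J,c$ and $R$. For large $R$ this is at most $\alpha^2H$. $\square$

### B.2 Proof of Lemma 3.5

Under $P_x$, let $g_1,\dots,g_m$ be independent $\mathcal N((x-v)/\sqrt m,I_D)$ vectors, and let $\zeta=\sum_lg_l/\sqrt m$. Then $\zeta$ has mean $x-v$ and covariance $I$. Write $\xi_l=g_l-(x-v)/\sqrt m$. For $\vartheta\in\mathbb R^D$ with $\|\vartheta\|_1\le1$, define
$$w_\vartheta(\xi)=2^{-D/2}-e^{-\|\xi\|^2/2}+\sum_i\vartheta_i\sin\xi_i.$$
Then $|w_\vartheta|\le2$. For standard Gaussian $\xi$,
$$\mathbb E\,w_\vartheta(\xi)=0,\qquad\mathbb E[\xi\,w_\vartheta(\xi)]=e^{-1/2}\vartheta,$$
and $N(\vartheta):=\mathbb E\,w_\vartheta(\xi)^2$ is a polynomial with $N(0)>0$.

Update the vectors $g_l$ independently. The $l$-th update has density $1+c_lw_{\vartheta_l}(\xi_l)w_{\vartheta_l}(\xi'_l)$ with respect to its invariant law, where $c_l=\alpha^2/(4l)$. This density is at least $1-\alpha^2$. The update is therefore a mixture of exact resampling, with weight $1-\alpha^2$, and another invariant kernel. Convexity and tensorization give A3.

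When $g_l$ is drawn under $P_v$, the mean of $w_\vartheta(\xi_l)$ is $b_0+b^\top\vartheta$, where
$$b_0=2^{-D/2}\big(1-e^{-\|x-v\|^2/(4m)}\big),\qquad b\in[-1,1]^D.$$
Both are Lipschitz in $x$. When $\|x-v\|\ge1$, we have $b_0\ge b_{\min}:=2^{-D/2}(1-e^{-1/(4m)})$.

Each update is a rank-one perturbation of exact resampling. So the mean of $\zeta$ after $j$ steps is $x-v+\Theta_j$, where
$$\Theta_j=\frac{e^{-1/2}}{\sqrt m}\sum_{l=1}^mc_l^{\,j}\,N(\vartheta_l)^{j-1}\,(b_0+b^\top\vartheta_l)\,\vartheta_l.$$
The map $\Theta=(\Theta_j)_{j\le m}$ is polynomial in $\boldsymbol\vartheta=(\vartheta_l)_{l\le m}$ and in $(b_0,b)$, and it vanishes at $\boldsymbol\vartheta=0$. Its derivative in $\boldsymbol\vartheta$ there is $b_0\mathsf M$, where $\mathsf M$ is $(c_l^{\,j})_{j,l}\otimes I_D$ with its rows multiplied by positive constants. The $c_l$ are distinct and nonzero, so $\mathsf M$ is invertible.

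Let $(b_0,b)$ range over the compact set $[b_{\min},1]\times[-1,1]^D$. There are a small ball around $0$ and a number $r_0>0$, both depending only on $\alpha,m,D$, such that
$$\boldsymbol\vartheta\mapsto\boldsymbol\vartheta+(b_0\mathsf M)^{-1}\big(\boldsymbol r-\Theta(\boldsymbol\vartheta)\big)$$
is a $\frac12$-contraction of that ball whenever $\max_j\|r^j\|\le r_0$. Its fixed point solves $\Theta=\boldsymbol r$. It is Lipschitz in $(\boldsymbol r,b_0,b)$, and it is zero when $\boldsymbol r=0$.

Use this fixed point with $\boldsymbol r=(r^j(x))_j$ and with $b_0$ replaced by $\max\{b_0,b_{\min}\}$. The replacement matters only where $\boldsymbol r=0$. The resulting kernels have the form (1) and the required mean gradients. $\square$

## C Proof of Theorem 4.2

We drop the index $t$ and mark the next iterate with $+$. Write $\tilde z=(1-\beta)z+\beta\psi$, $h=h(\psi)$, $\xi=\hat h-h$ and $c=\tau/(2\eta)=2L\tau^2$. All iterates lie in $\Psi$, and
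$$x^+-\psi=\tau(z^+-\tilde z),\qquad c\beta=\tau\mu/16,\qquad\beta\le\tau/32.$$

Decompose
$$x^+-\psi=(1-\tau)(x-\psi)+\tau(\psi^\star-\psi)+\tau(z^+-\psi^\star).$$
The upper bound of Lemma 4.1 at $x^+$, with its lower bound at $x$ and at $\psi^\star$, gives
$$f(x^+)\le(1-\tau)f(x)+2\rho f(\psi)+\tau h^\top(z^+-\psi^\star)+L\tau^2\|z^+-\tilde z\|^2.$$
The optimality condition of the projection, strong convexity and Young's inequality give, respectively,
$$\begin{aligned}\tau\hat h^\top(z^+-\psi^\star)&\le c\big(\|\tilde z-\psi^\star\|^2-\|z^+-\psi^\star\|^2-\|z^+-\tilde z\|^2\big),\\c\|\tilde z-\psi^\star\|^2&\le c(1-\beta)\|z-\psi^\star\|^2+\tfrac\tau8f(\psi),\\-\tau\xi^\top(z^+-\psi^\star)&\le\tfrac{c\beta}2\|z^+-\psi^\star\|^2+\tfrac{8\tau}\mu\|\xi\|^2.\end{aligned}$$

After summing, the coefficient of $f(\psi)$ is $2\rho+\tau/8\le\tau/4$. By (9) centered at $x^+$, and since $f\ge0$,
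$$f(\psi)\le2f(x^+)+L\tau^2\|z^+-\tilde z\|^2.$$
The total coefficient of $\|z^+-\tilde z\|^2$ is then at most $L\tau^2(1+\tau/4)-c\le0$.

Define $W=(1-\tau/2)f(x)+c(1-\beta/2)\|z-\psi^\star\|^2$. We obtain
$$W^+\le(1-\tau)f(x)+c(1-\beta)\|z-\psi^\star\|^2+\frac{8\tau}\mu\|\xi\|^2\le\Big(1-\frac\beta2\Big)W+\frac{8\tau}\mu\|\xi\|^2.$$
Since $\tau^2\ge1/\kappa$, the initial value satisfies
$$W_0\le(L/2+c)\|z_0-\psi^\star\|^2\le c(1+\kappa/4)\|z_0-\psi^\star\|^2.$$
Taking expectations and unrolling,
$$\mathbb E\,W_T\le c\Big[(1+\kappa/4)\,e^{-\beta T/2}\|z_0-\psi^\star\|^2+\frac{256\,\varsigma^2}{\mu^2}\Big].$$
Finally, $W_T\ge\frac{63}{64}c\|z_T-\psi^\star\|^2$ and $\beta/2=1/(64\kappa\tau)$, which gives the result. $\square$
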